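# Zero Departure from Normality in Pole Assignment: A Direct Method for Four Distinct Poles and Lower Bounds for Five Real Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined Schur method of Guo, Qian, Cai and Xu assigns repeated poles by finitely many matrix decompositions and seeks a small departure from normality. To have any finite approximation ratio, such a method must return a normal closed-loop matrix whenever one exists. For at most four distinct poles, real or non-real and of any multiplicities, we give a direct method that does so in polynomially many steps of exact arithmetic and root finding. For rational data, existence is decidable in polynomial time. The number four cannot be raised. For any five fixed rational real poles, with the number of inputs unrestricted, existence is complete for the existential theory of the reals. Moreover, some rational systems of order $n$ admit a normal closed loop with these poles, yet no finite sequence of arithmetic operations and eigenvalue problems of order $2^{o(n)}$ reaches one.

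## I. Introduction

Consider the system $\dot x=Ax+Bu$, where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ has full column rank, and $(A,B)$ is controllable. Let $\mathfrak L$ be a self-conjugate list of $n$ poles, with distinct members $\lambda_1,\dots,\lambda_d$ of multiplicities $a_1,\dots,a_d$. The **state-feedback robust pole assignment problem (SFRPA)** asks for a real $F$ such that $A_c=A+BF$ has spectrum $\mathfrak L$ and this spectrum is insensitive to perturbations. We measure sensitivity by the departure from normality,
$$
\Delta_F(A_c)=\Big(\|A_c\|_F^2-\sum_j a_j|\lambda_j|^2\Big)^{1/2},
$$
and write $\Delta_*$ for its minimum over all $F$ that assign $\mathfrak L$.

The methods of Kautsky, Nichols and Van Dooren [1] and of Tits and Yang [2] improve the eigenvector matrix iteratively. Schmid et al. [3] optimize over a parametrization that allows repeated poles. Chu [4] and Guo et al. [5] instead build a Schur form of $A_c$ column by column. Guo, Qian, Cai and Xu [6] adapted this approach to repeated poles in their method `Schur-multi`. They accept a suboptimal value of $\Delta_F$ in exchange for a cheap, non-iterative computation.

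We ask how far a method of this kind can be improved. Any guarantee $\Delta_F(A_c)\le\varrho\,\Delta_*$, even with $\varrho$ depending on the data, forces the method to find a normal $A_c$ when $\Delta_*=0$. `Schur-multi` can miss it already for two double poles (Section V). We show that four is the largest number of distinct poles for which a direct method of polynomial size can always repair this.

* For $d\le4$, such a method finds a normal closed loop whenever there is one. For rational data, $\Delta_*=0$ is decidable in polynomial time (Theorem 2).
* For any five fixed rational real poles, deciding $\Delta_*=0$ is $\exists\mathbb R$-complete (Theorem 3). Without any complexity assumption, a direct method with a finite ratio must solve eigenvalue problems of exponential order (Theorem 4). It is also NP-hard to distinguish $\Delta_*=0$ from $\Delta_*\ge n^{-C}$ for a constant $C$ (Theorem 5). In these results $m$ grows with $n$.

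Hardness is known for pole placement and stabilization by static *output* feedback [7], [8], where feasibility itself is difficult. Here $\mathfrak L$ can always be assigned. Our starting point is a matrix moment problem. The closest work on it that we know is by Zalar and Zobovič [9], who prescribe one atom and the rank of its mass and leave the other atoms free. In our problem all atoms are prescribed and all ranks are bounded.

The positive result reduces the problem to a pair of forms. It then uses the theorems of Amer (see [10, Prop. 2.3] and [11]) and Witt [12]; see [13] for the use of Amer's theorem on real quadrics. We prove the versions that we need, because we require Hermitian analogues and control of degrees. The field-degree argument in Theorem 4 follows [14], [15].

Section II contains preliminaries. Section III treats four poles and Section IV treats five. Section V gives an example, and Section VI concludes.

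## II. Preliminaries and Notations

The admissible matrices $A_c$ form a nonempty closed set on which $\Delta_F$ is coercive. Hence $\Delta_*$ is attained, and $\Delta_*=0$ if and only if some admissible $A_c$ is normal.

A **direct method of order $\omega\ge2$** starts from the data and rational constants and performs finitely many exact steps. A step is an arithmetic operation, a sign test, or the computation of the real and imaginary parts of all roots of a real polynomial of degree at most $\omega$. This covers square roots, and QR, eigenvalue and singular value decompositions of order at most $\omega/2$. Thus `Schur-multi` is a direct method of order $O(n)$, provided that its free choices of bases are made by such steps.

Put $p=n-m$. We assume $p>0$, as the other case is trivial. Let the columns of $U\in\mathbb R^{n\times p}$ be a basis of $\mathcal N(B^\top)$, and let $V=A^\top U$. A real matrix $M$ equals $(A+BF)^\top$ for some $F$ exactly when $MU=V$, and then $F=B^\dagger(M^\top-A)$. Define $j'$ by $\lambda_{j'}=\bar\lambda_j$.

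**Lemma II.1.** *We have $\Delta_*=0$ if and only if there are Hermitian $p\times p$ matrices $E_j$ with*
$$
E_j\succeq0,\qquad \operatorname{rank}E_j\le a_j,\qquad E_{j'}=\bar E_j, \tag{1}
$$
$$
\sum_jE_j=U^\top U,\qquad \sum_j\lambda_jE_j=U^\top V,\qquad \sum_j|\lambda_j|^2E_j=V^\top V. \tag{2}
$$
*From such $E_j$, an optimal $F$ is obtained by arithmetic and square roots.*

*Proof.* If $M=\sum\lambda_jP_j$ is normal with spectral projectors $P_j$, take $E_j=U^\top P_jU$.

The converse is the usual dilation argument. Write $E_j=R_j^*R_j$ with $R_j\in\mathbb C^{a_j\times p}$ and $R_{j'}=\bar R_j$, and stack the $R_j$ into $R$. Let $W$ be the unitary matrix that equals $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right]$ on each conjugate pair of blocks and the identity elsewhere. Then $U_0=WR$ and $M_0=W\operatorname{diag}(\lambda_jI_{a_j})W^*$ are real.

By (2), $[U_0,\ M_0U_0]$ and $[U,\ V]$ have the same Gram matrix. Gram–Schmidt therefore gives an orthogonal $O$ carrying the first to the second. Take $M=OM_0O^\top$. ∎

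**Lemma II.2.** *Let $H$ be Hermitian, $R\in\mathbb C^{p\times r}$, and $K=I_r-R^*H^\dagger R$.*

*(a) Suppose $H\succeq0$. Then $H-RR^*$ is positive semidefinite of rank at most $a$ if and only if $\mathcal R(R)\subseteq\mathcal R(H)$, $K\succeq0$ and $\operatorname{rank}K\le r+a-\operatorname{rank}H$.*

*(b) Suppose $n_+(H)=r$. Then $RR^*-H$ is positive semidefinite of rank at most $a$ if and only if $\mathcal R(R)\subseteq\mathcal R(H)$, $K\preceq0$ and $\operatorname{rank}K\le a-n_-(H)$.*

*Proof.* The inclusion is clearly necessary in (a). In (b), let $Hu=0$ with $u\ne0$. By counting dimensions, $R^*$ annihilates some $x+\alpha u\neq0$ with $x$ in the positive eigenspace of $H$. Then $RR^*\succeq H$ gives $x^*Hx\le0$. So $x=0$ and $R^*u=0$.

Given the inclusion, the two Schur complements of $\left[\begin{smallmatrix}H&R\\R^*&I\end{smallmatrix}\right]$ yield
$$
n_\pm(H)+n_\pm(K)=n_\pm(I_r)+n_\pm(H-RR^*).
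$$
Both statements follow. ∎

Throughout, $\mathcal R$ and $\mathcal N$ denote range and null space, $\dagger$ is the Moore–Penrose inverse, and $n_\pm$ count positive and negative eigenvalues. The diagonal form with entries $b_j$ is written $\langle b_1,\dots,b_\rho\rangle$. A subspace is *isotropic* for a form if the form vanishes on every pair of its vectors.

## III. A Direct Method for at Most Four Distinct Poles

### A. Reduction to a pair of forms

Put $w_j=(1,\operatorname{Re}\lambda_j,\operatorname{Im}\lambda_j,|\lambda_j|^2)$. The equations (2) prescribe $\sum w_j\otimes E_j$. We first solve them together with $E_{j'}=\bar E_j$. If they are inconsistent, then $\Delta_*>0$. If the $w_j$ are independent, the solution is unique and it remains to test (1). This settles $d\le3$, and also four poles that do not lie on a circle or line.

Otherwise, number the four poles in cyclic order along their circle or line. Up to scaling there is one relation $\sum c_jw_j=0$, and all $c_j\ne0$. Its signs alternate. Indeed, the equation of a second circle through two neighbouring poles is a linear function of $w_j$ that vanishes at those two and has one strict sign at the other two.

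Any two Hermitian solutions of (2) differ by $(c_jZ)_j$ with $Z$ Hermitian. After replacing $E_j$ by $E_j/|c_j|$, the equations (2) therefore become
$$
E_1+E_2=H_2,\qquad E_1-E_3=H_3,\qquad E_1+E_4=H_4, \tag{3}
$$
where the $H_j$ are read off from the solution already found. Conjugation either fixes the circle pointwise or reflects it, so there are three cases.

* **Case i:** all four poles are real.
* **Case ii:** $\lambda_1,\lambda_3$ are real and $\lambda_4=\bar\lambda_2$.
* **Case iii:** $\lambda_4=\bar\lambda_1$ and $\lambda_3=\bar\lambda_2$.

*1) Cases i and ii.* Solvability of (1) and (3) requires
$$
a_1\ge n_+(H_3),\quad a_3\ge n_-(H_3),\quad a_2\ge n_+(H_2-H_4),\quad a_4\ge n_-(H_2-H_4). \tag{4}
$$

**Lemma III.1.** *Suppose (4) holds and its first two inequalities are strict. Then replacing $(a_1,a_2,a_3,a_4)$ by $(a_1-1,a_2+1,a_3-1,a_4+1)$ does not affect the solvability of (1) and (3).*

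*Proof.* Given a solution, write $E_j=R_j^\top R_j$ with $R_j\in\mathbb R^{a_j\times p}$ for $j=1,3$. On the range $\mathcal S$ of $\left[\begin{smallmatrix}R_1\\R_3\end{smallmatrix}\right]$, the form $\operatorname{diag}(I_{a_1},-I_{a_3})$ has indices $n_\pm(H_3)$. Either $\mathcal S$ is degenerate, or its orthogonal complement for this form is indefinite. In both cases the complement contains a nonzero isotropic vector.

Hence there are unit vectors $u_1,u_3$ with $R_1^\top u_1=R_3^\top u_3=:w$. Subtract $ww^\top$ from $E_1,E_3$ and add it to $E_2,E_4$. Since $E_j-ww^\top=R_j^\top(I-u_ju_j^\top)R_j$ for $j=1,3$, this solves the shifted problem.

For the converse in Case i, apply the same argument to $E_2,E_4$. In Case ii, write $E_2=R^*R$ with $R\in\mathbb C^{(a_2+1)\times p}$. The rows of $\left[\begin{smallmatrix}R\\\bar R\end{smallmatrix}\right]$ are dependent, since otherwise $n_+(E_2-\bar E_2)=a_2+1$, contrary to (4). So $w=R^*u$ is real for some unit vector $u$. Subtract $ww^\top$ from $E_2,E_4$ and add it to $E_1,E_3$. ∎

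Apply the lemma repeatedly. After exchanging the indices 1 and 3 and recomputing the $H_j$ if necessary, we have $r:=a_1=n_+(H_3)$. Put
$$
s_j=r+a_j-\operatorname{rank}H_j\quad(j=2,4),\qquad s_3=a_3-n_-(H_3).
$$
By Lemma II.2, there is no solution unless $H_2,H_4\succeq0$ and all $s_j\ge0$.

Let $\mathcal V$ be the real space of vectors $v=(x,y_2,y_3,y_4)$, where $x$ is real and lies in every $\mathcal R(H_j)$, and $y_j$ has length $s_j$. All $y_j$ are real, except that in Case ii $y_2$ is complex and $y_4=\bar y_2$. Define
$$
\gamma_j(v,\tilde v)=x^*H_j^\dagger\tilde x+y_j^*\tilde y_j\quad(j=2,4),\qquad \gamma_3(v,\tilde v)=x^*H_3^\dagger\tilde x-y_3^*\tilde y_3. \tag{5}
$$
Write $E_1=RR^\top$ with $R\in\mathbb R^{p\times r}$, and factor the matrices $\pm K$ of Lemma II.2. This shows that a solution exists exactly when some $r$ vectors of $\mathcal V$ have Gram matrix $I_r$ for all three forms. Their $x$-parts are the columns of $R$.

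Equivalently, the three forms agree on an $r$-dimensional subspace. Indeed, their common restriction is then real and positive semidefinite. It is definite because $\gamma_j(v,v)=0$ for all $j$ forces $v=0$. So it has an orthonormal basis. Set
$$
(f,g)=(\gamma_2-\gamma_3,\ \gamma_4-\gamma_3)\ \text{ in Case i},\qquad (f,g)=(\operatorname{Re}\gamma_2-\gamma_3,\ \operatorname{Im}\gamma_2)\ \text{ in Case ii}.
$$

*2) Case iii.* Here $H_4$ is real and $H_3=H_4-\bar H_2$. Put $r=a_1$. We need $E_1=RR^*$, with $R\in\mathbb C^{p\times r}$, such that $H_2-RR^*$ is positive semidefinite of rank at most $a_2$ and
$$
\hat R\hat R^\top=H_4,\qquad \hat R=\sqrt2\,[\operatorname{Re}R,\ \operatorname{Im}R].
$$
Put $s_2=r+a_2-\operatorname{rank}H_2$ and $s_4=2r-\operatorname{rank}H_4$. Again $H_2,H_4\succeq0$ and $s_2,s_4\ge0$ are necessary.

By Lemma II.2(a) with $a=0$, the condition on $\hat R$ means that $\mathcal R(R)\subseteq\mathcal R(H_4)$ and $\hat R^\top H_4^\dagger\hat R+\hat T^\top\hat T=I_{2r}$ for some $T\in\mathbb C^{s_4\times r}$. In complex notation the last equation reads
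$$
R^*H_4^\dagger R+T^*T=I_r,\qquad R^\top H_4^\dagger R+T^\top T=0.
$$
Let $\mathcal V$ be the complex space of vectors $(x,y_2,y_4)$ with $x\in\mathcal R(H_2)\cap\mathcal R(H_4)$ and $y_j\in\mathbb C^{s_j}$. With $\gamma_2,\gamma_4$ as in (5), set
$$
f=\gamma_2-\gamma_4,\qquad g(v,\tilde v)=x^\top H_4^\dagger\tilde x+y_4^\top\tilde y_4.
$$
Since $\gamma_2+\gamma_4$ is positive definite, a subspace isotropic for $f$ has a basis orthonormal for both $\gamma_2$ and $\gamma_4$.

Let $\iota(f,g)$ be the largest dimension of a subspace of $\mathcal V$ isotropic for both $f$ and $g$. In all three cases, once the necessary conditions above hold,
$$
\Delta_*=0\iff \iota(f,g)\ge r. \tag{6}
$$

### B. Theoretical support

Identify $\mathcal V$ with $\mathbb K^N$, where $N=O(n)$, $\mathbb K=\mathbb R$ in Cases i and ii, and $\mathbb K=\mathbb C$ in Case iii. The matrix $f$ is Hermitian. The matrix $g$ is skew-symmetric in Case ii and symmetric otherwise. Define a division ring $\mathbb D$ with involution as follows.

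* **Case i:** $\mathbb D=\mathbb R(t)$ and $t^*=t$.
* **Case ii:** $\mathbb D=\mathbb R(t)$ and $t^*=-t$.
* **Case iii:** $\mathbb D=\mathbb R(t)\oplus\mathbb R(t)i$, with $i^2=-1$, $it=-ti$, $t^*=t$ and $i^*=-i$.

Write $u=t^2$. The third ring is a quaternion algebra over $\mathbb R(u)$. It is a division ring because its norm form $\langle1,1,-u,-u\rangle$ is definite for $u<0$.

In each case $\Phi=f+tg$ is Hermitian over $\mathbb D$, and $v^*\Phi w=v^*fw+t\,v^\top gw$ for $v,w\in\mathbb K^N$. In Case i the next lemma is Amer's theorem. Its proof is a descent by reflections of Cassels–Pfister type, as in [11].

**Lemma III.2.** *The number $\iota(f,g)$ is the largest dimension of a right subspace of $\mathbb D^N$ isotropic for $\Phi$.*

*Proof.* A common isotropic subspace of $f$ and $g$ spans one for $\Phi$. Conversely, take a polynomial basis $v_j=c_jt^{d_j}+(\text{lower terms})$, with $c_j\ne0$, of an isotropic subspace for $\Phi$. We show that either the $c_j$ span a common isotropic subspace of the same dimension, or $\sum d_j$ can be lowered.

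Let $c=\sum c_j\alpha_j$ be a nontrivial combination over $\mathbb K$, and let $e$ be the largest $d_j$ with $\alpha_j\neq0$. The polynomial vector
$$
v=\sum_j v_jt^{-d_j}\alpha_jt^{e}=(c+c't^{-1}+\cdots)t^e
$$
can replace a basis vector of degree $e$. If the $c_j$ are dependent, the choice $c=0$ lowers $\sum d_j$.

Suppose they are independent. The leading terms of $v_j^*\Phi v_l=0$ show that their span is isotropic for $g$. If it is not isotropic for $f$, choose $c$ with $\varphi=c^*fc\ne0$ and put the corresponding $v$ in the basis.

Let $\beta=c^*(tg)c't^{-1}\in\mathbb K$ and $\gamma=\varphi+\beta$. The terms of degree $2e$ in $v^*\Phi v=0$ give $\varphi+\beta+\beta^*=0$. Thus $\gamma+\gamma^*=\varphi=c^*\Phi c$, and $\gamma\ne0$. It follows that
$$
w\mapsto w-c\,\gamma^{-1}c^*\Phi w
$$
preserves $\Phi$. The map is invertible, because its kernel lies in $c\mathbb D$ and it sends $c$ to $-c\gamma^{-1}\gamma^*$.

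Since $c^\top gc_j=0$ for all $j$, it raises the degree of no basis vector. Since $c^*\Phi v=\gamma t^e+(\text{lower terms})$, it lowers the degree of $v$. ∎

The next lemma is a constructive version of Witt's theorem for $\mathbb R(t)$. Its ternary step is Legendre's argument; compare [16]. Signs of polynomials are always taken away from their roots.

**Lemma III.3.** *Let $b_1,\dots,b_\rho\in\mathbb R[t]$ be nonzero, and let $\nu_0$ be the largest number of them that have the same sign at a real point. Then $\langle b_1,\dots,b_\rho\rangle$ has an isotropic subspace over $\mathbb R(t)$ of dimension $\rho-\nu_0$, unless $2\nu_0=\rho$ and $(-1)^{\rho/2}\prod b_j$ is not a square. In that case it has one of dimension $\rho-\nu_0-1$.*

*A direct method finds the subspace. Its order, its number of steps and the degrees of its output are polynomial in $\rho$ and $\max\deg b_j$.*

*Proof.* Let $\Pi$ be the product of the distinct monic irreducible factors of $\prod b_j$. Up to squares, every diagonal entry below is $\pm1$ times a monic divisor of $\Pi$, and we keep it in that form.

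First let $\langle a,b,c\rangle$ be nowhere definite. By scaling the form by common factors and removing squares, we may take $a,b,c$ pairwise coprime. At a real root of $a$, the sign of $a$ changes, so $bc<0$ there. Hence $-c/b$ has a square root $\kappa$ modulo each irreducible factor $\pi$ of $a$. The congruence $y\equiv\kappa z\pmod\pi$ makes
$$
Q=ax^2+by^2+cz^2
$$
divisible by $\pi$. Treating $b$ and $c$ likewise, we obtain $D=\deg(abc)$ real linear conditions that imply $abc\mid Q$.

Restrict the degrees of $x,y,z$ so that each term of $Q$ has degree at most $D$.

* If $\deg a,\deg b,\deg c$ have equal parity, there are $D+3$ unknown coefficients. Two of the leading coefficients of $a,b,c$ have opposite signs, so two more linear conditions remove $t^D$ from $Q$.
* Otherwise there are $D+2$ unknowns and only one term reaches degree $D$, so one more condition suffices.

Either way, a nonzero solution with $Q=0$ remains. In particular, $\langle a,b\rangle$ represents $-c$, since an isotropic nonsingular binary form represents everything.

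Now let $\rho\ge3$ and let the form be nowhere definite. We split off a hyperbolic plane. For $\rho=3$, the zero just found gives $\langle a,b,c\rangle\cong\langle1,-1,-abc\rangle$.

For $\rho>3$, choose a signed divisor $h$ of $\Pi$ that has the common sign of $b_1,b_2$ where these agree, and the sign of $-b_3$ elsewhere. Then $\langle b_1,b_2,-h\rangle$ is nowhere definite, so $\langle b_1,b_2\rangle\cong\langle h,b_1b_2h\rangle$. The form $\langle h,b_3,\dots,b_\rho\rangle$ is also nowhere definite, and induction applies.

Splitting off planes does not change the signature, whose largest absolute value is $2\nu_0-\rho$. So the process ends either with a form of dimension $2\nu_0-\rho$, or with a binary form whose signature is zero everywhere. In the latter case $2\nu_0=\rho$, and the binary form is isotropic exactly when $(-1)^{\rho/2}\prod b_j$ is a square.

There are $O(\rho^2)$ changes of variables, each of polynomially bounded degree. This gives the last assertion. ∎

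For real $\tau$, define $\Phi_\tau=f+\tau g$ in Case i and $\Phi_\tau=f+i\tau g$ in Case ii. In Case iii, let $\Phi_\tau$ be the real $2N\times2N$ matrix obtained from $\Phi$ by
$$
t\mapsto\begin{bmatrix}\tau&0\\0&-\tau\end{bmatrix},\qquad i\mapsto\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \tag{7}
$$
It represents the form $v^*fv+\tau\operatorname{Re}(v^\top gv)$. Each substitution turns the involution into the conjugate transpose.

Let $\nu$ be the maximum of $n_\pm(\Phi_\tau)$ over $\tau$ and both signs. In Case iii, halve this number and round up. Let $\rho$ be the rank of $\Phi$ over $\mathbb D$, let $\Phi'$ be a nonsingular principal submatrix of order $\rho$, and put $\delta(\tau)=\det\Phi'_\tau$.

**Theorem 1.** *We have $\iota(f,g)=N-\nu$, with the following two exceptions, in which $\iota(f,g)=N-\nu-1$.*

* *In Case i: $2\nu=\rho$, and $(-1)^{\rho/2}\delta$ is not a square in $\mathbb R[\tau]$.*
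* *In Case iii: $2\nu=\rho$, and $\delta(\tau)$ is not of the form $w(\tau^2)^2$ with $w\in\mathbb R[u]$ nonnegative for $u<0$.*

*Proof.* A common isotropic subspace meets every definite subspace of $\Phi_\tau$ trivially, so $\iota\le N-\nu$. Also, $\Phi$ is congruent to $\Phi'\oplus0$. By Lemma III.2, $\iota$ equals $N-\rho$ plus the largest isotropic dimension of $\Phi'$.

If $2\nu=\rho$ and $\iota=N-\nu$, then $\Phi'=X^*\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]X$ for some $X$. In Case i, taking determinants shows that $(-1)^{\rho/2}\delta$ is a square. In Case iii it gives $\delta=w^2$, where $w$ is the determinant of $X$ under (7). By Gaussian elimination, $w$ is a product of values of $\langle1,1,-u,-u\rangle$, so it is nonnegative for $u<0$. It is a polynomial because $\delta$ is. This proves the upper bounds.

For the lower bounds, diagonalize $\Phi'\cong\langle b_1,\dots,b_\rho\rangle$ over $\mathbb D$ with polynomial entries.

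**Case i.** Apply Lemma III.3.

**Case ii.** Here $b_j\in\mathbb R[u]$, and at most $\nu$ of them share a sign at any $u<0$. We may multiply $b_j$ by any nonzero $\mu\in\mathbb R[u]$ that is nonnegative for $u<0$. Indeed, $\langle1,-u,-\mu\rangle$ is nowhere definite, so $\mu=\alpha^2-u\beta^2=(\alpha+\beta t)^*(\alpha+\beta t)$ with $\alpha,\beta\in\mathbb R(u)$.

Use this to give $b_j$ the sign $(-1)^j$ for all $u>0$. Then $\nu_0\le\nu$. If $2\nu=\rho$, the polynomial $(-1)^{\rho/2}\prod b_j$ is nonnegative everywhere, and we multiply $b_1$ by it. Now apply Lemma III.3 over $\mathbb R(u)$.

**Case iii.** The Hermitian elements of $\mathbb D$ are spanned over $\mathbb R(u)$ by $1,t,ti$. The $ti$-coordinate of $x^*b_jx$ is a quadratic form in $x\in\mathbb D\cong\mathbb R(u)^4$. It changes sign under $x\mapsto xi$, so it is nowhere definite. It therefore has a nonzero zero, trivially if it is singular and by Lemma III.3 otherwise. Hence we may assume $b_j\in\mathbb R[t]$.

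Put $\beta_j(u)=b_j(t)b_j(-t)$. For $x=\alpha_0+\alpha_1ib_j$ with $\alpha_0,\alpha_1\in\mathbb R(u)$, we have
$$
x^*b_jx=(\alpha_0^2+\beta_j\alpha_1^2)\,b_j.
$$
By the ternary step of Lemma III.3, we may thus multiply $b_j$ by any nonzero $\mu\in\mathbb R[u]$ that is nonnegative wherever $\beta_j>0$.

In particular, on any interval of $\tau>0$ where $b_j(\tau)$ and $b_j(-\tau)$ have opposite signs, we may interchange these signs. Do this so that the numbers of positive entries at $\tau$ and at $-\tau$ always differ by at most one. For all but finitely many $\tau$ their sum is $n_+(\Phi_\tau)\le2\nu$, and likewise for negative entries. Hence $\nu_0\le\nu$.

Lemma III.3 now gives the claim unless $2\nu=\rho$ and $\delta$ has the stated form. In that situation $b=(-1)^{\rho/2}\prod b_j$ is nonnegative on $\mathbb R$. Comparing determinants under (7) gives $b(t)b(-t)=w_1(u)^2$ with $w_1\ge0$ for $u<0$. Put
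$$
\mu=b(t)+b(-t)+2w_1\in\mathbb R[u],\qquad\text{so that}\qquad \mu b=(b+w_1)^2.
$$
Then $\mu\ge0$ for $u>0$. At $u=-\tau^2$ we have $\mu=2\operatorname{Re}b(i\tau)+2|b(i\tau)|\ge0$. If $\mu=0$, then $b=-w_1$, and we take $\mu=ub$ instead. Either way $\mu$ is nonnegative everywhere and $\mu b$ is a square in $\mathbb R(t)$. Multiply $b_1$ by $\mu$ and apply Lemma III.3. ∎

### C. Algorithm

**Input:** $A$, $B$ and $\mathfrak L$ with $d\le4$. **Output:** $F$ with $A+BF$ normal, or the report that $\Delta_*>0$.

1. Solve the linear equations (2) with $E_{j'}=\bar E_j$. If the $w_j$ are independent, test (1) and go to step 5.
2. Form (3). In Cases i and ii, test (4) and apply Lemma III.1. Test $H_2,H_4\succeq0$ and $s_j\ge0$, and form $f,g$.
3. Test (6) by Theorem 1.
4. Construct an isotropic subspace for $\Phi$ as in Theorem 1, and make it constant by Lemma III.2. Orthonormalize to get $E_1$, recover the other $E_j$ from (3), and undo the shifts and the scaling.
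5. Compute $F$ by Lemma II.1.

If the equations are inconsistent or a test fails, report $\Delta_*>0$.

**Theorem 2.** *For $d\le4$, this is a direct method whose order and number of steps are polynomial in $n$. It returns a normal closed-loop matrix with spectrum $\mathfrak L$ whenever one exists. If $A$, $B$ and the real and imaginary parts of the poles are rational, then $\Delta_*=0$ is decidable in polynomial time on a Turing machine.*

*Proof.* Correctness was proved above. Symmetric Gaussian elimination on $\Phi'$ produces quotients of minors, taken after (7) in Case iii. These have polynomial degree. Applications of Lemma III.3 are nested only to a bounded depth, so all degrees remain polynomial. Each round of Lemma III.2 lowers the total degree. The remaining steps are linear algebra and square roots.

The decision needs only steps 1–3. The matrices $f,g,\Phi'$ and the polynomial $\delta$ are computed by linear algebra over $\mathbb Q$ and $\mathbb Q[\tau]$. To find $\nu$, isolate the real roots of $\delta$ and compute the inertia of $\Phi_\tau$ at one rational point of each complementary interval. The roots themselves contribute nothing more, by semicontinuity. The exceptions are tested by squarefree factorization and Sturm sequences. All of this takes polynomial time. ∎

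## IV. Lower Bounds for Five Real Poles

Fix rational numbers $\lambda_1<\dots<\lambda_5$. Constants in this section may depend on them. We use the following result of M. Schaefer [17, Lemma 3.9]: *it is $\exists\mathbb R$-complete to decide whether given rational polynomials of degree at most two have a common zero $x$ in the unit ball of $\mathbb R^\ell$.* Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

### A. Encoding a quadratic system

*1) Unit vectors.* Let $z_1\in\mathbb R^{\ell+1}$ be a unit vector whose first $\ell$ coordinates are $x$. Write each polynomial as $\varphi=\sum_\kappa\alpha_\kappa x_{a_\kappa}x_{b_\kappa}$, with $x_0=1$. Then
$$
4\varphi=\|L^+\|^2-\|L^-\|^2,\qquad L^\pm=(\alpha_\kappa x_{a_\kappa}\pm x_{b_\kappa})_\kappa.
$$
With $\sigma=1/\sum_\kappa(|\alpha_\kappa|+1)$, we have $\|\sigma L^\pm\|\le1$ on the ball. So $\varphi(x)=0$ exactly when $(\sigma L^+,s)$ and $(\sigma L^-,s)$ are both unit vectors for some $s$.

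Regard these two vectors as new unknowns. Every constraint now equates a coordinate of one unit vector to an affine function of another. For each constraint, introduce a new unit vector in $\mathbb R^2$ and equate its first coordinate to each of the two sides.

The result is an equivalent system in unit vectors $z_i\in\mathbb R^{r_i}$, $1\le i\le k$, with at most one affine equation for each pair. The total dimension $r=\sum r_i$ is linear in $\ell$ plus the number of monomials.

Let the $i$-th column of $Y\in\mathbb R^{r\times k}$ be $z_i$, placed in the $i$-th block of $\mathbb R^r=\bigoplus\mathbb R^{r_i}$. The system reads
$$
C_0^\top Y+Y^\top C_0=G_0. \tag{8}
$$
Here $C_0$ and $G_0$ are rational, the $i$-th column of $C_0$ vanishes in block $i$, and $G_0$ is symmetric with zero diagonal. We scale (8) so that $\|C_0\|_2\le1/(5k)$.

*2) Three matrix inequalities.* Let $e_i$ be the first coordinate vector of block $i$, and put $S=[e_1,\dots,e_k]$ and $q=r+k$. Let $D$ be the $r\times r$ diagonal matrix with entry $2i$ at $e_i$ and $2i-1$ elsewhere in block $i$. Set
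$$
D'=\operatorname{diag}(2I_{r_1},4I_{r_2},\dots,2kI_{r_k},0_k),\qquad C=\begin{bmatrix}C_0\\I_k\end{bmatrix}S^\top,\qquad G=SG_0S^\top.
$$
For $Z\in\mathbb R^{q\times r}$, consider
$$
Z^\top Z\preceq I,\qquad Z^\top D'Z\succeq D,\qquad Z^\top Z+C^\top Z+Z^\top C\preceq I+G. \tag{9}
$$

**Lemma IV.1.** *If $Z$ satisfies (9), then $ZS=\left[\begin{smallmatrix}Y\\0\end{smallmatrix}\right]$ for unit vectors $z_i$ satisfying (8). Conversely, if (8) is solvable in unit vectors, then (9) has a solution with $Z^\top Z\succeq\frac12I$ and $C^\top Z+Z^\top C=G$.*

*Proof.* Fix $i$. By counting dimensions, the span of $e_i$ and the blocks $i+1,\dots,k$ contains a unit vector $v$ such that $Zv$ vanishes in those blocks. Then
$$
2i\le v^\top Dv\le (Zv)^\top D'Zv\le2i\|Zv\|^2\le2i. \tag{10}
$$
Equality forces $v=\pm e_i$, and it forces $Ze_i$ to be a unit vector in block $i$. Compressing the third inequality by $S$ gives $G_0-C_0^\top Y-Y^\top C_0\succeq0$. This matrix has zero diagonal, so it vanishes.

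Conversely, choose a block diagonal orthogonal $O$ with $OS=Y$. Put $P=I-SS^\top$, $\theta=(1-\frac1{2k})^{1/2}$ and
$$
Z=\begin{bmatrix}O(SS^\top+\theta P)\\-\theta\,C_0^\top OP\end{bmatrix}.
$$
Then $C^\top Z=SC_0^\top YS^\top$, so $C^\top Z+Z^\top C=G$. Also
$$
\theta^2I\preceq Z^\top Z\preceq SS^\top+\theta^2(1+\|C_0\|_2^2)P\preceq I.
$$
Finally, $Z^\top D'Z$ is diagonal, with entry $2i$ at $e_i$ and $2i\theta^2\ge2i-1$ elsewhere in block $i$. ∎

*3) Moments on five points.* Put $c_j=1/\prod_{l\ne j}(\lambda_j-\lambda_l)$. These numbers alternate in sign, and they span the solutions of $\sum_jc_j\lambda_j^l=0$, $0\le l\le3$.

Let $\ell_2,\ell_3,\ell_4$ be the quadratic Lagrange polynomials for $\lambda_2,\lambda_3,\lambda_4$, and put $\mu_j=\ell_j(\lambda_1)+\ell_j(\lambda_5)$. Then $\mu_2,\mu_4>0>\mu_3$. Define the following matrices.

| $j$ | $\Omega_j$ ($q\times q$) | $C_j$ ($q\times r$) | $K_j$ ($r\times r$) |
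|---|---|---|---|
| $1,5$ | $I$ | $0$ | $0$ |
| $2$ | $\mu_2I$ | $0$ | $2\mu_2I$ |
| $3$ | $-\mu_3(I-D'/(4k))$ | $0$ | $\mu_3D/(4k)$ |
| $4$ | $\mu_4I$ | $2C$ | $2\mu_4(I+G+2C^\top C)$ |

Each $\Omega_j$ is positive definite. Put $p=r+2q$ and
$$
T_j(X,Z)=\begin{bmatrix}X&c_j(Z+C_j)^\top\\c_j(Z+C_j)&c_j^2\Omega_j^{-1}\end{bmatrix},\qquad J_j=\begin{bmatrix}I_r&0&0\\0&I_q&\lambda_jI_q\end{bmatrix},
$$
$$
\Gamma_l=\sum_j\lambda_j^l\,J_j^\top T_j(K_j,0)J_j\qquad(l=0,1,2).
$$

**Lemma IV.2.** *The real families $E_j\succeq0$ with $\sum_j\lambda_j^lE_j=\Gamma_l$ for $l=0,1,2$, and with $\operatorname{rank}E_1,\operatorname{rank}E_5\le q$, are exactly the families $E_j=J_j^\top T_j(X_j,Z)J_j$ in which $Z$ satisfies (9) and*
$$
X_1=X_5=Z^\top Z,\qquad X_j=K_j-\mu_jZ^\top Z\quad(j=2,3,4). \tag{11}
$$

*Proof.* For $y\in\mathbb R^q$, put $\xi_j=(0,-\lambda_jy,y)$. These vectors make up $\mathcal N(J_j)$. The sum $\sum_j\xi_j^\top E_j\xi_j$ depends only on the three moments, so it is zero. Hence $E_j\xi_j=0$. It follows that $E_j=J_j^\top\tilde E_jJ_j$, where $\tilde E_j$ is the leading principal submatrix of order $r+q$.

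The moment equations now prescribe the moments of the $(2,2)$ blocks of the $\tilde E_j$ up to order four. They prescribe those of the $(2,1)$ blocks up to order three, and those of the $(1,1)$ blocks up to order two. So they hold exactly when $\tilde E_j=T_j(X_j,Z)$ for a common $Z$, with
$$
X_j+\ell_j(\lambda_1)X_1+\ell_j(\lambda_5)X_5=K_j\qquad(j=2,3,4).
$$
The Schur complement of the definite block of $T_j$ is $X_j-(Z+C_j)^\top\Omega_j(Z+C_j)$. The rank bounds say that it vanishes for $j=1,5$, which gives (11). For $j=2,3,4$ it then equals, respectively,
$$
2\mu_2(I-Z^\top Z),\qquad \frac{-\mu_3}{4k}(Z^\top D'Z-D),\qquad 2\mu_4(I+G-Z^\top Z-C^\top Z-Z^\top C).
$$
These are positive semidefinite exactly when (9) holds. ∎

*4) The control system.* Let $\Gamma=\left[\begin{smallmatrix}\Gamma_0&\Gamma_1\\\Gamma_1&\Gamma_2\end{smallmatrix}\right]$. If $\Gamma\succeq0$, compute a rational $LDL^\top$ factorization. Write each positive pivot $a/b=ab/b^2$ as a sum of rational squares, using the binary expansion of $ab$. In polynomial time this gives rational $U,V\in\mathbb R^{n\times p}$ with
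$$
[U,\ V]^\top[U,\ V]=\Gamma.
$$
Append zero rows so that $n\ge4p$. If $U$ has full column rank, let $B$ be a rational basis matrix of $\mathcal N(U^\top)$, and set
$$
A=U(U^\top U)^{-1}V^\top,\qquad (a_1,\dots,a_5)=(q,\ p,\ n-2p-2q,\ p,\ q). \tag{12}
$$
Then $A^\top U=V$, and no multiplicity exceeds $m=n-p$. The rank bounds for $j=2,3,4$ are vacuous, since these $a_j$ are at least $p$.

### B. Theoretical support

**Lemma IV.3.** *(a) If the quadratic system is solvable, then (12) is defined, $(A,B)$ is controllable, $\|A\|_2\le\max|\lambda_j|$, and $\Delta_*=0$.*

*(b) If (12) is defined and $A+BF$ is normal with spectrum $\mathfrak L$, then the quadratic system has a solution whose coordinates lie in the field generated by the entries of $F$.*

*Proof.* (a) Take $Z$ from the converse part of Lemma IV.1 and $E_j$ from Lemma IV.2. Then $\Gamma\succeq0$. We claim that no $\xi=(v,y_0,y_1)\ne0$ in $\mathbb C^p$ is annihilated by four of the $E_j$. If $E_j\xi=0$, the second block row of $T_j$ gives
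$$
-c_j(y_0+\lambda_jy_1)=\Omega_j(Z+C_j)v.
$$
If $v=0$, two such equations give $\xi=0$.

If $v\neq0$, then $\operatorname{Re}\,(Zv)^*\Omega_j(Z+C_j)v>0$ for every $j$. This is clear for $j\ne4$. For $j=4$ the quantity equals $\mu_4(\|Zv\|^2+v^*Gv)$, and we have $Z^\top Z\succeq\frac12I$ and $\|G\|_2\le2\|C_0\|_2\le\frac25$.

So the real affine function $-\operatorname{Re}\,(Zv)^*(y_0+\lambda y_1)$ has the sign of $c_j$ at four of the poles. Any four of five alternating signs contain two sign changes, which an affine function cannot have. This proves the claim.

In particular $U^\top U=\sum E_j$ is definite. For $z\in\mathbb C$ and $\xi\ne0$,
$$
\|(A^\top-zI)U\xi\|^2=\sum_j|\lambda_j-z|^2\,\xi^*E_j\xi>0.
$$
This is the Hautus criterion for controllability. The norm bound follows from $V^\top V\preceq(\max\lambda_j^2)\,U^\top U$. Lemma II.1 gives $\Delta_*=0$.

(b) The spectral projectors $P_j$ of $(A+BF)^\top$ are polynomials in that matrix with rational coefficients. By Lemma IV.2, $E_1=U^\top P_1U$ has a block $c_1Z$ with $Z$ satisfying (9). By Lemma IV.1, a solution $x$ appears among the entries of $Z$. ∎

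**Theorem 3.** *For any five fixed rational real poles, it is $\exists\mathbb R$-complete to decide whether $\Delta_*=0$, given a rational controllable pair and the multiplicities. Hence, unless $\mathrm P=\exists\mathbb R$, no polynomial-time algorithm approximates $\Delta_*$ within any finite factor.*

*Proof.* The problem lies in $\exists\mathbb R$, since it asks for $F$ and $X$ with $X^\top X=I$ and $(A+BF)X=X\operatorname{diag}(\lambda_jI_{a_j})$.

For hardness, carry out the construction. If (12) is undefined, is uncontrollable, or violates $\|A\|_2\le\max|\lambda_j|$, then the quadratic system is unsolvable by Lemma IV.3(a). In that event, output a fixed single-input chain of five integrators with simple poles, scaled to satisfy the norm bound. It has $\Delta_*>0$, because $U^\top AU$ is not symmetric.

Otherwise output (12). By Lemma IV.3, $\Delta_*=0$ exactly when the system is solvable. ∎

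**Theorem 4.** *For any five fixed rational real poles there is $c>0$ with the following property. For every sufficiently large $n$, there are a rational controllable pair of order $n$ and multiplicities with $\Delta_*=0$, for which no direct method of order at most $2^{cn}$ returns a normal closed-loop matrix with spectrum $\mathfrak L$. This holds however many steps the method takes.*

*Proof.* Choose a prime $\pi$ with $2^h<\pi<2^{h+1}$. Binary powering expresses $\zeta_1^\pi=\frac12$ by $\ell\le2h+1$ equations of the forms
$$
\zeta_{j+1}=\zeta_j^2,\qquad \zeta_{j+1}=\zeta_j\zeta_1,\qquad \zeta_\ell=\tfrac12.
$$
Their unique real solution lies in $(0,1)^\ell$, so $x=\zeta/\ell$ lies in the unit ball.

The construction gives $p=O(h)$. By Lagrange's theorem, each of the at most $2p$ pivots of $\Gamma$ is a sum of four rational squares. Thus every $n\ge8p$ can be used, and we may take $h\ge cn$.

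By Lemma IV.3, $\Delta_*=0$, and the entries of every optimal $F$ generate a field containing $2^{-1/\pi}$. This number has degree $\pi$ over $\mathbb Q$, by Eisenstein's criterion.

Now adjoin $\sqrt{-1}$, and then the computed roots one at a time. All numbers produced by a direct method of order $\omega$ lie in the resulting tower over $\mathbb Q$, whose steps have degree at most $\omega$. If $\omega<\pi$, the degree of the tower is not divisible by $\pi$. So the tower does not contain $2^{-1/\pi}$. ∎

The difficulty persists when a small error is allowed.

**Theorem 5.** *For any five fixed rational real poles there is a constant $C_*$ such that it is NP-hard to distinguish $\Delta_*=0$ from $\Delta_*\ge n^{-C_*}$, even for controllable pairs with $\|A\|_2\le\max|\lambda_j|$.*

*Proof.* Apply the reduction of Theorem 3 to one-in-three satisfiability without negations, which is NP-complete [18]. Write it as $\zeta_j^2=\zeta_j$ and $\zeta_a+\zeta_b+\zeta_c=1$, with $x=\zeta/\ell$.

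The scale factors and their inverses can be taken polynomially bounded in $p$. The norms of $U$, $V$, $\Omega_j^{\pm1}$, $C_j$ and $K_j$ are then polynomially bounded too. Write $\lesssim$ for an inequality up to a factor $p^{O(1)}$. Suppose that (12) has $\Delta_*\le\varepsilon^4$, where $\varepsilon$ is a sufficiently high fixed power of $1/p$.

Deleting the strictly triangular part of a real Schur form of an optimal $A_c^\top$ gives a symmetric $M=\sum\lambda_jP_j$ within $\varepsilon^4$ of it. The matrices $E_j=U^\top P_jU$ satisfy (1) exactly, and they satisfy (2) with errors $\lesssim\varepsilon^4$.

In the proof of Lemma IV.2, positivity now gives $\|E_j\xi_j\|\lesssim\varepsilon^2\|y\|$. Inverting the fixed Vandermonde matrices shows that the $\tilde E_j$ have the form found there, up to errors $\lesssim\varepsilon^2$. Their $(2,2)$ blocks remain definite, with bounded inverses. Their Schur complements are still zero for $j=1,5$ and positive semidefinite otherwise. Hence some $Z$ satisfies (9) up to errors $\lesssim\varepsilon^2$.

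The relevant gaps in $D$ and $D'$ are at least one. So (10) puts each $Ze_i$ within distance $\lesssim\varepsilon$ of a unit vector in block $i$. For these unit vectors, $G_0-C_0^\top Y-Y^\top C_0$ has zero diagonal and is bounded below by $-\eta I$ with $\eta\lesssim\varepsilon$. Its entries therefore have modulus at most $\eta$.

Thus the original equations hold with errors $\lesssim\varepsilon$, and rounding $\zeta$ gives a satisfying assignment. Every unsatisfiable instance consequently has $\Delta_*\ge p^{-C_*}\ge n^{-C_*}$ for a suitable $C_*$. Enlarging $C_*$ covers the fixed instance in Theorem 3. ∎

## V. An Example

Theorem 2 goes beyond `Schur-multi` even for two poles. Let $n=4$, $B=[I_3,\ 0]^\top$ and $\mathfrak L=\{-1,-1,-2,-2\}$, and let the last row of $A$ be $(0,0,\frac12,-\frac32)$. The pair is controllable.

With $U=e_4$, the moments in (2) are $1,-\frac32,\frac52$. Hence $E_1=E_2=\frac12$ and $\Delta_*=0$. One optimal closed-loop matrix is
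$$
\operatorname{diag}\Big(-1,\ -2,\ \tfrac12\begin{bmatrix}-3&1\\1&-3\end{bmatrix}\Big).
$$

For the pole $-1$, Algorithm 1 of [6] permits any two orthonormal vectors with $x_3=x_4$. With the choice $e_1,e_2$, the remaining steps of `Schur-multi` give
$$
\operatorname{diag}\Big(-1,\ -1,\ \tfrac12\begin{bmatrix}-5&-1\\1&-3\end{bmatrix}\Big).
$$
This matrix has departure $1$ and a Jordan block of order two at $-2$.

## VI. Conclusion

With at most four distinct poles, a direct method of polynomial size finds a normal closed loop whenever one exists. With any five rational real poles and an unrestricted number of inputs, no direct method of subexponential order does so. In particular, no refinement of `Schur-multi` within this class has a finite approximation ratio for the departure from normality.

Our positive result concerns exact arithmetic and the case $\Delta_*=0$. We make no claim about its numerical stability, or about approximating a positive $\Delta_*$ when $d\le4$. We also have not classified the sets of five or more poles that contain non-real members.
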